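\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\KL}{D_{\sf KL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Social Learning with Max-Belief Sharing:\\ Logarithmic Time under Polynomial Growth, Exponential Time on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long $N$ agents need to learn the truth when each one transmits only the largest entry of its belief. We consider likelihoods for which the truth is eventually learned on every symmetric network, and show that the topology decides when. On every network of polynomial growth, the error probability of each agent decays exponentially with constants independent of $N$, and all errors stop after $O(\log N)$ iterations. On every expander, already with three Gaussian hypotheses, the same algorithm can need $e^{\Theta(N)}$ iterations. Cooperation over a well-connected network can thus be exponentially slower than no cooperation at all.
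\end{abstract}

\section{Introduction and Related Work}
In non-Bayesian social learning, agents alternate between a Bayesian update on private data and an averaging of their neighbors' beliefs \cite{jadbabaie,lalitha}. When entire beliefs are exchanged, the standard finite-time guarantees improve with the spectral gap of the network \cite{shahrampour,nedic}. Bordignon, Matta and Sayed \cite{bms} studied agents that exchange a single entry of the belief. Their theorems concern a fixed entry. Their paper closes with a further rule, \emph{max-belief sharing}, in which each agent transmits whichever entry is currently largest. For this rule they report simulations in which learning sometimes succeeds and sometimes fails.

An example shows that eventual success is only part of the matter. Suppose that $N$ sensors must decide which of three faults has occurred in a machine. Each reading names the actual fault with probability $0.49$, and each of the other two with probability $0.255$. A lone sensor running the max-belief recursion settles on the actual fault in finite expected time. A large fully connected group collects overwhelming evidence in one round, and it too settles on the actual fault almost surely. Yet we will see that, for exponentially many rounds in $N$, every member of this group merely repeats its own latest reading.

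How long, then, does max-belief sharing take when it does succeed? Is the delay caused by the size of the group, or by the way it is connected?

We show that the connections are responsible. If the number of agents within $r$ hops grows at most polynomially in $r$, every agent stops making errors after a bounded expected time, and the whole network after $O(\log N)$ iterations (Theorem~\ref{th:fast}). No lattice structure or other regularity is needed. If instead the network has a spectral gap, the learning time is at most exponential in $N$, and it is exponential under an explicit condition on the likelihoods (Theorem~\ref{th:slow}). Intuitively, an agent that announces a false hypothesis erases some of the evidence it had received for the truth. A lucky group of agents can become confident enough to stop this loss, but only if its confidence does not leak away faster than it accumulates. Polynomial growth provides such groups of bounded size, whereas an expander has none of size $o(N)$.

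Later work on partial sharing treats a fixed transmitted hypothesis \cite{bms2,cirillo} or one drawn independently of the data \cite{kayaalp,rao}. Other schemes transmit compressed beliefs \cite{toghani} or samples from beliefs \cite{jafari}. We know of no earlier bound on the learning time of max-belief sharing.

The closest precedents for our conclusion concern binary actions. In noisy coordination games, local interaction is faster than global interaction \cite{ellison}, and small close-knit groups give waiting times independent of the population size \cite{young}. Montanari and Saberi \cite{montanari} proved a low-noise dichotomy between low-dimensional graphs and expanders. For a threshold model of learning, simulations in \cite{gonzalez} show exponential waiting times on complete graphs and a benefit from local interaction. We borrow from these works the idea of nucleation in small groups. Their proofs use a Gibbs measure or a vanishing noise level, and neither is available here. In addition, log-beliefs are unbounded, so a group must withstand neighbors who may be arbitrarily confident in a false hypothesis.

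\section{Partial Information}
There are $N\ge2$ agents and a set $\Theta$ of $H\ge3$ hypotheses. The true one is $\theta_0$, and the letter $\tau$ always denotes a false one. As in \cite{bms}, the agents have a common likelihood $L(\xi|\theta)$. The observations $\xi_{k,i}$ have law $L(\cdot|\theta_0)$, and we take them to be independent across agents $k$ and instants $i\ge1$. The combination matrix $A=[a_{\ell k}]$ is symmetric and stochastic. Let
\begin{equation}
P(\xi|\theta^c)\triangleq\frac1{H-1}\sum_{\theta'\ne\theta}L(\xi|\theta'),\qquad
g_\theta(\xi)\triangleq\log\frac{L(\xi|\theta)}{P(\xi|\theta^c)}.
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}[Initial beliefs and likelihood ratios]\label{as:1}
All initial beliefs are uniform, and all log-likelihood ratios are integrable under $L(\cdot|\theta_0)$.
\end{assumption}
\begin{assumption}[No confounding]\label{as:2}
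For every $\tau\neq\theta_0$, $\KL[L(\theta_0)\|P(\tau^c)]<\KL[L(\theta_0)\|L(\tau)]$. Equivalently, $\E g_\tau(\xi)<0$.
\end{assumption}
\begin{assumption}[Confirming observations]\label{as:3}
With positive probability, $g_\tau(\xi)<0$ for all $\tau\ne\theta_0$ at once.
\end{assumption}

Assumption~\ref{as:2} is the condition under which \cite[Theorem 1]{bms} shows that a fixed false transmitted hypothesis is discarded. Assumption~\ref{as:3} says that some observations lower every false entry of a uniform prior.

\subsection{Max-belief approach}
At instant $i$, agent $k$ forms an intermediate belief $\psi_{k,i}$ and \emph{announces} its maximizer $\theta_{k,i}$, together with the value there. Ties are broken in a fixed order. The recursion proposed in \cite{bms} is
\begin{align}
\psi_{k,i}(\theta)&\propto\mu_{k,i-1}(\theta)L(\xi_{k,i}|\theta),\\
\widehat\psi_{k,i}(\theta)&=\begin{cases}\psi_{k,i}(\theta),&\theta=\theta_{k,i},\\[2pt] \big(1-\psi_{k,i}(\theta_{k,i})\big)/(H-1),&\theta\ne\theta_{k,i},\end{cases}\\
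\mu_{k,i}(\theta)&\propto\prod_\ell\widehat\psi_{\ell,i}(\theta)^{a_{\ell k}}.
\end{align}
Agent $k$ \emph{errs} at instant $i$ if $\theta_{k,i}\ne\theta_0$, and $I_{k,i}$ is the indicator of this event. The \emph{learning time} $T$ is the last instant at which some agent errs, with $T=0$ if none ever does.

\subsection{Two classes of networks}
Distances are measured in the graph of nonzero weights, and $\Ball(k,r)$ is the closed ball of radius $r$ around $k$. The network has \emph{$(B,D)$-polynomial growth} if
\begin{equation}
|\Ball(k,r)|\le Br^D\qquad\text{for all }k\text{ and all }r\ge1.
\end{equation}
Rings, grids and tori of fixed dimension qualify, as do all their subgraphs, with arbitrary symmetric weights. Connectivity is not required.

The network is a \emph{$\gamma$-expander}, for $0<\gamma\le1$, if $\|Aw\|\le(1-\gamma)\|w\|$ whenever $w\perp\one$. Here $\|\cdot\|$ is the Euclidean norm.

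\section{Convergence Analysis}
A symbol without its agent index denotes the vector over all agents, and vector inequalities hold entrywise. We write $\F_i$ for the history up to instant $i$, and set $b\triangleq\log(H-1)$.

\subsection{Estimates valid on every network}
Define
\[
m_{k,i}(\theta)\triangleq\log\frac{\widehat\psi_{k,i}(\theta)}{\min_{\theta'}\widehat\psi_{k,i}(\theta')},\qquad m_{k,0}\triangleq0,\qquad x_i(\theta)\triangleq Am_i(\theta).
\]
Then $m_{k,i}(\theta)$ is nonnegative and vanishes unless $\theta$ is announced, and $\mu_{k,i}(\theta)\propto e^{x_{k,i}(\theta)}$. The support for the truth is measured by $z_{k,i}\triangleq z(m_{k,i})$, where
\[
z(x)\triangleq x(\theta_0)-\log\Big(\frac1{H-1}\sum_\tau e^{x(\tau)}\Big).
\]
For a pmf $q$ on the false hypotheses, let $G_q(\xi)\triangleq\log\big(L(\xi|\theta_0)/\sum_\tau q(\tau)L(\xi|\tau)\big)$. Let $G_{k,i}$ be $G_q(\xi_{k,i})$ with $q(\tau)\propto e^{x_{k,i-1}(\tau)}$. For a constant $d>0$, to be fixed in Lemma~\ref{lem:mom}, define $R_0\triangleq0$ and
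\begin{equation}\label{eq:R}
R_{k,i}\triangleq\max\Big\{[AR_{i-1}]_k+d-G_{k,i},\ \max_\tau m_{k,i}(\tau)\Big\},\qquad y_i\triangleq z_i+R_i.
\end{equation}
The nonnegative field $R$ absorbs both unlucky data and confidence in false hypotheses. This leaves simple rules for $y$.

\begin{lemma}[Pathwise inequalities]\label{lem:path}
If agent $k$ announces $\theta$ at instant $i$, then
\begin{equation}\label{eq:m}
0\le m_{k,i}(\theta)\le x_{k,i-1}(\theta)+g_\theta(\xi_{k,i}).
\end{equation}
Moreover,
\begin{equation}\label{eq:y}
y_i\ge0,\qquad y_i\ge Ay_{i-1}+d\one-2bI_i,\qquad I_{k,i}=1\ \Rightarrow\ y_{k,i}\le R_{k,i}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $x'=x_{k,i-1}+\log L(\xi_{k,i}|\cdot)$. For the announced hypothesis $\theta$,
\[
s\triangleq m_{k,i}(\theta)=x'(\theta)-\log\Big(\frac1{H-1}\sum_{\theta'\ne\theta}e^{x'(\theta')}\Big).
\]
Since $x_{k,i-1}\ge0$, this gives \eqref{eq:m}. Concavity of $z$ gives $z(x')=z(x_{k,i-1})+G_{k,i}\ge[Az_{i-1}]_k+G_{k,i}$.

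If $\theta=\theta_0$, then $z_{k,i}=s=z(x')\ge0$. Otherwise $-s\le z_{k,i}\le0$. In this case $s\le x'(\theta)-x'(\theta_0)+b$ and $z(x')\le x'(\theta_0)-x'(\theta)+b$, so $z_{k,i}\ge z(x')-2b$. Adding \eqref{eq:R} yields all three claims in \eqref{eq:y}.
\end{proof}

If $g_\tau(\xi)<0$ for all $\tau$, then every false likelihood is below the average over $\Theta$, and the true one is above it. By Assumption~\ref{as:3} we can therefore fix $\nu>0$ such that the set
\[
\Xi\triangleq\{\xi:\ g_\tau(\xi)\le-\nu\ \text{ and }\ L(\xi|\tau)\le e^{-\nu}L(\xi|\theta_0)\ \text{ for all }\tau\}
\]
has probability $\pi>0$. A \emph{forcing event} is an event stating that finitely many specified observations lie in $\Xi$.

\begin{lemma}[Joint exponential moments]\label{lem:mom}
There are constants $\beta,\omega>0$, $d\in(0,b]$, $\kappa\in(0,1)$ and $K\ge1$, depending only on the likelihoods, such that
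\[
\Phi_{k,i}\triangleq e^{\beta R_{k,i}}+\omega\sum_\tau e^{\beta m_{k,i}(\tau)}
\]
satisfies $e^{\beta R_{k,i}}\le\Phi_{k,i}\le Ke^{\beta R_{k,i}}$ and, for every set $U$ of agents and all $i,j\ge0$,
\begin{equation}\label{eq:mom}
\E\Big[\prod_{k\in U}\Phi_{k,i+j}\,\Big|\,\F_i\Big]\le\prod_\ell\big(K+\kappa^j\Phi_{\ell,i}\big)^{[A^j\one_U]_\ell}.
\end{equation}
This bound remains valid after further conditioning on a forcing event that concerns instants later than $i$. In particular, $\E\prod_{k\in U}\Phi_{k,j}\le(2K)^{|U|}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:mom}]
We have $\E g_\tau<0$ and $\E e^{g_\tau}\le H-1$, so $\E e^{\beta g_\tau}<1$ for all $\tau$ when $\beta\in(0,1/2]$ is small.

The set $\Xi$ shows that $L(\cdot|\theta_0)$ is at total variation distance at least $\pi(1-e^{-\nu})$ from every mixture of false likelihoods. Hence $\E e^{-G_q/2}\le(1-\pi^2(1-e^{-\nu})^2)^{1/2}$, and Jensen's inequality gives $\sup_q\E e^{-\beta G_q}<1$. On $\Xi$ we have $g_\tau\le-\nu$ and $G_q\ge\nu$. For small $d$ there is thus $\kappa_0\in(0,1)$ such that
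\[
\E e^{\beta g_\tau}\le\kappa_0,\qquad \E e^{\beta(d-G_q)}\le\kappa_0\qquad\text{for all }\tau,q,
\]
whether or not $\xi$ is conditioned to lie in $\Xi$.

Choose $\omega$ with $\kappa\triangleq\kappa_0(1+1/\omega)<1$, and put $c_0=(1+\omega)(H-1)$ and $K=c_0/(1-\kappa)$. The two-sided bound on $\Phi$ follows from $m_{k,i}(\tau)\le R_{k,i}$. By \eqref{eq:R} and \eqref{eq:m},
\[
\E[\Phi_{k,t}|\F_{t-1}]\le c_0+\kappa\widetilde\Phi_k,\qquad
\widetilde\Phi_k\triangleq e^{\beta[AR_{t-1}]_k}+\omega\sum_\tau e^{\beta[Am_{t-1}(\tau)]_k}.
\]
For $p\in[0,1]^N$, $c\ge0$ and $c'>0$, it follows that
\[
\E\Big[\prod_k(c+c'\Phi_{k,t})^{p_k}\Big|\F_{t-1}\Big]
\le\prod_k(c+c'c_0+c'\kappa\widetilde\Phi_k)^{p_k}
\le\prod_\ell(c+c'c_0+c'\kappa\Phi_{\ell,t-1})^{[Ap]_\ell}.
\]
The first step uses independence across agents and Jensen's inequality. The second uses log-convexity of sums of exponentials. Since $Ap\in[0,1]^N$, we can iterate from $(c,c',p)=(0,1,\one_U)$, which gives \eqref{eq:mom}. Conditioning on a forcing event preserves the independence of the observations, so the same proof applies.
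\end{proof}

\subsection{Networks of polynomial growth}
We will show that most agents belong to a group of bounded size that can sustain a profile of confidence in the truth. The profile takes far less time to appear by chance than to be destroyed, so these agents rarely err. Once errors are rare, \eqref{eq:y} makes $y$ grow linearly everywhere.

We first localize Lemma~\ref{lem:mom}. Let
\[
Y_{\ell,i}\triangleq\sum_k\kappa^{\dist(k,\ell)/4}\Phi_{k,i},\qquad K_1\triangleq KB\sum_{r\ge0}(r+1)^D\kappa^{r/4}.
\]
Then $\E Y_{\ell,i}\le2K_1$. The matrix $A^j$ moves mass by at most $j$ hops. So for $U\subseteq\Ball(\ell,j)$ and $\ell'\in\Ball(\ell,j)$, \eqref{eq:mom} gives
\begin{equation}\label{eq:loc}
\E\Big[\prod_{k\in U}\Phi_{k,i+j}\Big|\F_i\Big]\le(K+Y_{\ell,i})^{|U|},\qquad
\E[Y_{\ell',i+j}|\F_i]\le K_1+\kappa^{j/2}Y_{\ell,i}.
\end{equation}

Next we fix the constants. Put
\begin{equation}\label{eq:delta}
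\delta\triangleq\frac{d}{4b(4+8K_1)},\qquad Q\triangleq\lceil24D\rceil+1,\qquad\eta_0\triangleq56^{-Q}\delta.
\end{equation}
Choose $\Gamma>0$, and then an integer $J\geq 2$, so that
\begin{equation}\label{eq:GJ}
4b/\sqrt\Gamma+1824\,b\,\Gamma/J<d\eta_0/4,
\end{equation}
and set $C_0\triangleq\max\{(28J^J)^Q,\,32b\Gamma\}$. Finally, $n$ is a sufficiently large integer. Its required size depends only on the likelihoods, $B$ and $D$. Asymptotic notation in Lemmas~\ref{lem:core}--\ref{lem:rare} refers to $n\to\infty$ and is uniform over the networks considered.

Write $\En(w)\triangleq\langle w,w-Aw\rangle=\frac12\sum_{k,\ell}a_{\ell k}(w_k-w_\ell)^2$. A \emph{core} consists of a set $S$ contained in a ball of radius $n^3$, a number $\Lambda\in[1/n,C_0/n]$, and a vector $0\le f\le C_0n\one$ supported in $S$. With $M\triangleq32b/\Lambda$, these must satisfy
\begin{align}
[Af]_k&\ge f_k-d/2+2b\sqrt{M/f_k}&&\text{whenever }f_k>0,\label{eq:C1}\\
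\En(w)&\ge\Lambda\|w\|^2&&\text{whenever }w\ge0,\ \supp w\subseteq\supp f,\ |\supp w|\le n^{-1/8}|S|.\label{eq:C2}
\end{align}
Note that $M$ is of order $n$. Condition \eqref{eq:C1} will make the profile $f$ self-sustaining. Condition \eqref{eq:C2} excludes small, nearly closed subgroups in which errors could persist.

An agent $\ell$ is \emph{protected} if $f_\ell>M$ for some core. Let $X$ be the set of unprotected agents. This set is deterministic.

\begin{lemma}[Existence of cores]\label{lem:core}
If a nonempty set $S_0$ lies in a ball of radius $n^3$ and $\En(\one_{S_0})\le|S_0|/n$, then $|S_0\cap X|<\delta|S_0|$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:core}]
\emph{Step 1: bumps.} We use the standard dyadic truncation (see \cite{bcls}). Suppose that $w\ge0$ is nonzero and $\En(w)\le\lambda\|w\|^2$ with $\lambda>0$. For $j\in\mathbb Z$, let $\chi_j=\min\{1,(2^{-j}w-1)_+\}$.

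Along any edge, the increments of the vectors $2^j\chi_j$ have a common sign and add up to the increment of $w$. Thus $\sum_j4^j\En(\chi_j)\le\En(w)$. Summing geometric series also gives
\[
\sum_j4^j|\supp\chi_j|\le\tfrac43\|w\|^2,\qquad\sum_j4^j|\{\chi_j=1\}|\ge\tfrac1{12}\|w\|^2.
\]
Hence some nonzero $\chi=\chi_j$, which we call a \emph{bump}, satisfies
\begin{equation}\label{eq:bump}
\En(\chi)/\lambda+|\supp\chi|\le28\,|\{\chi=1\}|,\qquad\supp\chi\subseteq\supp w.
\end{equation}

\emph{Step 2: removing small subgroups.} Call a nonzero $\varphi\in[0,1]^N$ with support $S\subseteq S_0$ a \emph{$(\lambda,\eta)$-cell} if
\[
\En(\varphi)\le\lambda|S|,\qquad\sum_{k\in X}\varphi_k\ge\eta|S|.
\]
If the lemma fails, then $\one_{S_0}$ is a $(1/n,\delta)$-cell.

Given a cell, start with $S'=S$ and proceed in stages $j=1,2,\dots$. In stage $j$, look for a nonzero $w\ge0$, supported on at most $n^{-1/8}|S|$ agents of $S'$, with $\En(w)\le J^j\lambda\|w\|^2$. Extract a bump $\chi$ from it, with $J^j\lambda$ in place of $\lambda$ in \eqref{eq:bump}, and delete $\{\chi=1\}$ from $S'$. Repeat until no such $w$ remains.

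Stop after the first stage $j$ that deletes at most $|S|/J$ agents. Necessarily $j\le J$. Put $\Lambda=J^j\lambda$. The deleted sets are disjoint. Treating the last stage separately from the earlier ones, we obtain from \eqref{eq:bump}
\begin{equation}\label{eq:total}
\sum_\chi|\supp\chi|\le28|S|,\qquad\sum_\chi\En(\chi)\le56\Lambda|S|/J,
\end{equation}
where the sums run over all extracted bumps.

If some bump has $\sum_{k\in X}\chi_k\ge(\eta/56)|\supp\chi|$, then it is a $(28J^J\lambda,\eta/56)$-cell with support of size at most $n^{-1/8}|S|$. In that case we restart Step 2 with this cell. Since $|S_0|n^{-Q/8}\le Bn^{-1/8}<1$, there are fewer than $Q$ restarts.

We therefore reach a cell with $\eta\ge\eta_0$ and $\Lambda\in[1/n,C_0/n]$ for which no bump has this property. Let $\chi^*$ be the entrywise maximum of its bumps, or zero if there are none, and put $\varphi'=(\varphi-\chi^*)_+$. This vector is supported in $S'$. Using \eqref{eq:total}, $\En(\chi^*)\le\sum_\chi\En(\chi)$ and $\lambda\le\Lambda/J$, we get
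\[
\sum_{k\in X}\varphi'_k\ge\eta_0|S|/2,\qquad\En(\varphi')\le2\En(\varphi)+2\En(\chi^*)\le114\Lambda|S|/J.
\]

\emph{Step 3: the profile.} With $M=32b/\Lambda$, let $f$ minimize the following discrete functional of Alt--Phillips type \cite{alt}:
\[
V(f)=\frac12\En(f)-\frac d2\sum_{k\in X}f_k+4b\sum_k\sqrt{Mf_k},
\]
over the vectors $0\le f\le\Gamma M\one$ supported in $S'$. A positive coordinate can always be decreased, so $\partial V/\partial f_k\le0$ wherever $f_k>0$. This implies \eqref{eq:C1}. Property \eqref{eq:C2} holds by the construction of $S'$, and $\Gamma M\le C_0n$. Thus $(S,\Lambda,f)$ is a core. By \eqref{eq:GJ},
\[
V(f)\le V(\Gamma M\varphi')\le\Gamma M|S|\Big(\frac{1824\,b\,\Gamma}J-\frac{d\eta_0}4+\frac{4b}{\sqrt\Gamma}\Big)<0.
\]
So some $\ell\in X$ has $df_\ell/2>4b\sqrt{Mf_\ell}$. Since $d\le b$, this gives $f_\ell>M$, contradicting the definition of $X$.
\end{proof}

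\begin{lemma}[Unprotected agents have little influence]\label{lem:infl}
For all $k$ and $t$, $\sum_{s=0}^{t-1}[A^s\one_X]_k\le4\delta(t+n^3)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:infl}]
We use the entropy method for random walks (see \cite{bdky}). Let $p_s$ be column $k$ of $A^s$, and let $\Ent$ denote Shannon entropy. The KL divergence from the pmf $a_{\ell\ell'}p_s(\ell)$ to the pmf $a_{\ell\ell'}p_{s+1}(\ell')$ on pairs $(\ell,\ell')$ equals $\Ent(p_{s+1})-\Ent(p_s)$. By Pinsker's inequality,
\[
\sum_{\ell,\ell'}a_{\ell\ell'}|p_s(\ell)-p_{s+1}(\ell')|\le\sqrt{2\big(\Ent(p_{s+1})-\Ent(p_s)\big)}.
\]
Let $p=\frac1{2n^3}\sum_{s<n^3}(p_s+p_{s+1})$, which is supported in $\Ball(k,n^3)$. By the symmetry of $A$ and the Cauchy--Schwarz inequality,
\[
\sum_{\ell,\ell'}a_{\ell\ell'}|p(\ell)-p(\ell')|\le\sqrt{2n^{-3}\log(Bn^{3D})}=o(1/n).
\]
Every level set $S=\{p>u\}$ with $u>0$ satisfies $|S\cap X|\le\delta|S|+n\En(\one_S)$. This follows from Lemma~\ref{lem:core} if $n\En(\one_S)\le|S|$, and is trivial otherwise. Integrating over $u$ gives $p(X)\le\delta+o(1)\le2\delta$. Hence $\sum_{s<n^3}A^s\one_X\le4\delta n^3\one$. Multiplying by powers of $A^{n^3}$ and summing proves the claim.
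\end{proof}

\begin{lemma}[Protected agents rarely err]\label{lem:rare}
Let $t_0\triangleq3\lceil\exp(Bn^{3D+4/5})\rceil$. For every protected agent $\ell$ and every $i\ge0$,
\[
\E[I_{\ell,i+t_0}|\F_i]\le\delta\,Y_{\ell,i}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:rare}]
All probabilities in this proof are conditional on $\F_i$. We may assume $Y_{\ell,i}\le1/\delta$. Since $Y_{\ell,i}\ge1$, it suffices to show that the error probability is $o(1)$.

Take a core with $f_\ell>M$, so that $S\subseteq\Ball(\ell,2n^3)$. Let $W=\lceil\exp(n^{4/5}|S|)\rceil\le t_0/3$, and call $[i+t_0-2W,\,i+t_0]$ the \emph{window}. With $K'=K+1/\delta$, \eqref{eq:loc} gives
\begin{equation}\label{eq:win}
\E\prod_{k\in U}\Phi_{k,t}\le(K')^{|U|}\qquad\text{for }t\text{ in the window and }U\subseteq\Ball(\ell,4n^3).
\end{equation}

\emph{Step 1: the profile appears.} Put
\[
h=(\log n)^2,\qquad r=\lfloor h/\nu\rfloor+1,\qquad\rho_s=\min\{1,\,ds/(2C_0n)\}.
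\]
Let $s_1=O(n^{3/4})$ be the first $s$ with $\rho_s\ge n^{-1/4}$, and let $s_2=O(n)$ be the first $s$ with $\rho_s=1$. For a starting instant $t$, consider two events:
\begin{itemize}
\item $\mathcal C$: every agent within distance $r$ of $S$ observes a point of $\Xi$ at each of the instants $t+1,\dots,t+r+s_1$;
\item $\mathcal Q$: $R\le h$ on $\Ball(\ell,3n^3)$ at each of the instants $t,\dots,t+r+s_2$.
\end{itemize}
We claim that $y_{t+r+s_2}\ge f$ on $\mathcal C\cap\mathcal Q$.

Start from $m(\tau)\le R\le h$. By \eqref{eq:m} and induction on $j=0,\dots,r-1$, we have $m_{k,t'}(\tau)\le h-j\nu$ whenever $\dist(k,S)\le r-j$ and $t+j\le t'\le t+r+s_1$. Since $h-r\nu<0$, one more use of \eqref{eq:m} shows that no agent of $S$ errs at the instants $t+r,\dots,t+r+s_1$.

We now prove $y_{t+r+s}\ge\rho_sf$ by induction on $s\le s_2$. This follows from $y\ge0$ when $s=0$ and wherever $f_k=0$. In the remaining cases, \eqref{eq:y} and \eqref{eq:C1} give
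\[
y_{k,t+r+s}\ge\rho_{s-1}f_k+\frac d2+2b\Big(\rho_{s-1}\sqrt{M/f_k}-I_{k,t+r+s}\Big).
\]
Since $\rho_{s-1}f_k+d/2\ge\rho_sf_k$, we only need the bracket to be nonnegative when $k$ errs. In that case $s>s_1$ and $y_{k,t+r+s}\le h$. Hence
\[
\rho_{s-1}f_k\le h+2b\le n^{-3/4}M\le\rho_{s-1}^3M,
\]
so the bracket is nonnegative. This proves the claim.

Divide the first half of the window into $\lfloor W/n^2\rfloor$ trials of length $n^2$. A trial starting at $t$ \emph{succeeds} if $y_{t+r+s_2}\ge f$. It is \emph{eligible} if $\Phi_{k,t}\le e^{\beta h/2}$ on $\Ball(\ell,4n^3)$. The number $e^{\beta h/2}$ exceeds every power of $n$, so by \eqref{eq:win} each trial is eligible with probability $1-o(1)$. By Markov's inequality, at least half of the trials are eligible with probability $1-o(1)$.

For an eligible trial, \eqref{eq:mom} gives $\E[e^{\beta R_{k,t'}}|\F_t,\mathcal C]\le K+e^{\beta h/2}$ for each of the polynomially many pairs $(k,t')$ involved in $\mathcal Q$. Hence $\Pp(\mathcal Q|\F_t,\mathcal C)\ge1/2$. Also,
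\[
\Pp(\mathcal C|\F_t)\ge\pi^{Br^D|S|(r+s_1)}\ge2\exp(-n^{0.78}|S|).
\]
Given its past, an eligible trial thus succeeds with probability at least $\exp(-n^{0.78}|S|)$. Since $Wn^{-2}\exp(-n^{0.78}|S|)\to\infty$, some trial succeeds with probability $1-o(1)$.

\emph{Step 2: the profile persists.} Let $Z_t=|\{k\in S:R_{k,t}>M/2\}|$ and $Z_*=n^{-1/6}|S|$. By \eqref{eq:win},
\[
\Pp(Z_t>Z_*)\le(K')^{|S|}e^{-\beta MZ_*/2}=\exp\big(-\Omega(n^{5/6}|S|)\big).
\]
Since $5/6>4/5$, we have $Z_t\le Z_*$ throughout the window with probability $1-o(1)$. Assume this from now on.

Let $u_t=(f-y_t)_+$ be the deficit. It is supported in $\supp f$, and it vanishes at the instant when a trial succeeds. We claim that
\begin{equation}\label{eq:def}
\|u_{t-1}\|^2\le\frac{256b^2Z_*}{\Lambda^2}\quad\Longrightarrow\quad\Big(1+\frac\Lambda8\Big)\|u_t\|^2\le\|u_{t-1}\|^2+\frac{32b^2Z_t}\Lambda.
\end{equation}
Write $u=u_{t-1}$ and $u'=u_t$. Wherever $u'_k>0$, \eqref{eq:y} and \eqref{eq:C1} give
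\begin{equation}\label{eq:u}
u'_k\le[Au]_k-d/2+2b\,I_{k,t}\one\{f_k>M\}.
\end{equation}
If the last term is nonzero, then $R_{k,t}\ge y_{k,t}>M-u'_k$. That term is therefore at most $2b\,\one\{R_{k,t}>M/2\}+4bu'_k/M$. Multiplying \eqref{eq:u} by $2u'_k$ and summing yields
\begin{equation}\label{eq:e1}
2\|u'\|^2\le2\langle u',Au\rangle-d\|u'\|_1+4b\sqrt{Z_t}\,\|u'\|+\tfrac\Lambda4\|u'\|^2.
\end{equation}
The increment of $u+u'$ along an edge equals $(u'_k-u_\ell)+(u_k-u'_\ell)$. Consequently,
\begin{equation}\label{eq:e2}
\tfrac12\En(u+u')\le\sum_{k,\ell}a_{\ell k}(u'_k-u_\ell)^2=\|u\|^2+\|u'\|^2-2\langle u',Au\rangle.
\end{equation}
By \eqref{eq:u}, for large $n$ the set $\{u+u'>d/\Lambda\}$ lies in $\{u+Au>d/(2\Lambda)\}$. Its size is thus at most
\[
16\Lambda^2\|u\|^2/d^2\le4096\,b^2Z_*/d^2\le n^{-1/8}|S|.
\]
We may therefore apply \eqref{eq:C2} to $(u+u'-d/\Lambda)_+$, as is done with the spectral profile in \cite{gmt}. Truncation does not increase $\En$, so
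\begin{equation}\label{eq:e3}
\En(u+u')\ge\Lambda\|(u'-d/\Lambda)_+\|^2\ge\Lambda\|u'\|^2-2d\|u'\|_1.
\end{equation}
Together, \eqref{eq:e1}--\eqref{eq:e3} give $(1+\Lambda/4)\|u'\|^2\le\|u\|^2+4b\sqrt{Z_t}\|u'\|$. The last term is at most $\frac\Lambda8\|u'\|^2+32b^2Z_t/\Lambda$, which proves \eqref{eq:def}.

Since $Z_t\le Z_*$, the conclusion of \eqref{eq:def} implies its hypothesis at the next instant. Both therefore hold from the successful trial to the end of the window.

\emph{Step 3: the final instant.} By \eqref{eq:win}, we have $Z_t=0$ during the last $n^2$ instants of the window, except with probability at most $n^2|S|K'e^{-\beta M/2}=o(1)$. Then \eqref{eq:def} gives
\[
\|u_{i+t_0}\|^2\le(1+\Lambda/8)^{-n^2}\,256b^2Z_*/\Lambda^2=o(1).
\]
Thus $y_{\ell,i+t_0}>M/2\ge R_{\ell,i+t_0}$, and agent $\ell$ does not err, by \eqref{eq:y}.
\end{proof}

\begin{theorem}[Fast learning under polynomial growth]\label{th:fast}
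Under Assumptions \ref{as:1}--\ref{as:3}, there are $C,c>0$, depending only on the likelihoods, $B$ and $D$, such that on every network with $(B,D)$-polynomial growth, for all $k$ and $t\ge1$,
\begin{equation}
\Pp(\theta_{k,t}\ne\theta_0)+\E[1-\mu_{k,t}(\theta_0)]\le Ce^{-ct},\qquad\Pp(T\ge t)\le CNe^{-ct}.
\end{equation}
In particular, $\E T=O(\log N)$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:fast}]
Fix $n$ so large that Lemmas~\ref{lem:core}--\ref{lem:rare} hold and $\kappa^{t_0/2}\le1/4$. Let
\[
I'_{\ell,s}=I_{\ell,s}\one\{\ell\notin X\},\qquad\Sigma=\sum_{s=1}^t[A^{t-s}I'_s]_k.
\]
Iterating \eqref{eq:y} and using Lemma~\ref{lem:infl} gives
\begin{equation}\label{eq:lin}
y_{k,t}\ge dt-2b\big(4\delta(t+n^3)+\Sigma\big).
\end{equation}

To bound $\Sigma$, fix a deterministic sequence of agents $(\ell(s))_{s\ge1}$ with $\dist(\ell(s),\ell(s+1))\le1$. Fix also a progression $i_j=i_0+jt_0$ with $1\le i_0\le t_0$. Put
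\[
\chi_j=I'_{\ell(i_j),i_j},\qquad v_j=Y_{\ell(i_{j+1}),i_j}.
\]
Lemma~\ref{lem:rare} and \eqref{eq:loc} give $\E[\chi_{j+1}|\F_{i_j}]\le\delta v_j$ and $\E[v_{j+1}|\F_{i_j}]\le K_1+v_j/4$. Therefore
\[
\E\big[2^{\chi_{j+1}}(1+2\delta v_{j+1})\,\big|\,\F_{i_j}\big]\le1+\delta v_j+4\delta(K_1+v_j/4)\le(1+4\delta K_1)(1+2\delta v_j).
\]
Since $\E v_0\le2K_1$, iteration yields
\[
\E\,2^{\sum_{j:\,i_j\le t}\chi_j}\le2(1+4\delta K_1)\,e^{4\delta K_1t/t_0}.
\]
The variable $\Sigma/t_0$ is a convex combination of sums of this form, with deterministic weights. Indeed, one averages over $i_0$ and over the paths of the random walk with matrix $A$, run backward from $\ell(t)=k$ and held at $k$ after instant $t$. By convexity, $\E\,2^{\Sigma/t_0}$ obeys the same bound. Since $8\log2>4$, the probability that $\Sigma>8\delta K_1t$ is exponentially small in $t$.

Outside this event, \eqref{eq:delta} and \eqref{eq:lin} give $y_{k,t}\ge dt/2-8b\delta n^3$. Lemma~\ref{lem:mom} gives $\Pp(R_{k,t}>dt/4)\le2Ke^{-\beta dt/4}$. Hence $\Pp(z_{k,t}\le dt/8)$ is exponentially small in $t$, uniformly over agents and networks.

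An error implies $z_{k,t}\le0$, which gives the bound on the error probability. For the belief, use $1-\mu_{k,t}(\theta_0)\le(H-1)e^{-[Az_t]_k}$ and the fact that $k$ has at most $B$ neighbors. A union bound over agents and instants gives the bound on $T$.
\end{proof}

Every network has $(N,1)$-polynomial growth, so Theorem~\ref{th:fast} also shows that the truth is learned almost surely on each fixed network. The point of the theorem is that, for fixed $B$ and $D$, its constants do not depend on $N$. It covers in particular the identity matrix, that is, agents who never communicate.

\subsection{Expanders}
For $\Delta>0$, define
\[
\alpha\triangleq\Pp\Big(\max_\tau L(\xi|\tau)\le e^\Delta L(\xi|\theta_0)\Big),\qquad\sigma^2\triangleq\E\big[(g_{\theta_0}(\xi))_+^2\big].
\]
Thus $\alpha$ is the probability that one observation leaves the truth within $\Delta$ of the lead, and $\sigma$ measures how much support one observation can add to the truth.

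\begin{theorem}[Exponential learning time on expanders]\label{th:slow}
Under Assumptions \ref{as:1}--\ref{as:3}, the following statements hold uniformly over all $\gamma$-expanders, with constants independent of $N$.

\noindent (a) There is $C$ such that $\Pp(T\le e^{CN})\to1$ as $N\to\infty$.

\noindent (b) Suppose that $g_{\theta_0}$ is bounded above and that, for some $\Delta>0$ and $p\in(\alpha,1)$,
\begin{equation}\label{eq:cond}
\sigma<\frac\gamma2\,(1-p)\sqrt{p-\alpha}\;\Delta.
\end{equation}
Then there is $c>0$ such that, with probability at least $1-2e^{-cN}$, at most $pN$ agents announce the truth at each instant $i\le e^{cN}$. Consequently, $T=e^{\Theta(N)}$ with probability tending to one.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:slow}]
A bar denotes the average over the agents.

\emph{Part (b).} Choose $\alpha'\in(\alpha,p)$ and $\sigma'>\sigma$ such that $\sigma'\le\gamma(1-p)r/2$, where $r\triangleq\Delta\sqrt{p-\alpha'}$. Call an instant $i$ \emph{typical} if at most $\alpha'N$ of its observations lie in the event defining $\alpha$, and $\sum_k(g_{\theta_0}(\xi_{k,i}))_+^2\le\sigma'^2N$. By Hoeffding's inequality, an instant is atypical with probability at most $2e^{-2cN}$ for some $c>0$. So all instants up to $e^{cN}$ are typical with the stated probability.

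We show by induction that $\|x_i(\theta_0)\|\le r\sqrt N$ as long as all instants are typical. This holds at $i=0$. Assume it at $i-1$. Since $x_{i-1}(\tau)\ge0$, an agent that announces $\theta_0$ at instant $i$ either has its observation in the event defining $\alpha$, or has $x_{k,i-1}(\theta_0)>\Delta$. There are at most $\alpha'N+r^2N/\Delta^2=pN$ such agents.

Thus $w=m_i(\theta_0)$ has at most $pN$ nonzero entries, which implies $N\bar w^2\le p\|w\|^2$. By the expansion property,
\[
\|Aw\|^2\le(1-\gamma)\|w\|^2+\gamma N\bar w^2\le\big(1-\gamma(1-p)\big)\|w\|^2.
\]
By \eqref{eq:m}, $\|w\|\le(r+\sigma')\sqrt N$. Hence $\|x_i(\theta_0)\|\le(1-\gamma(1-p)/2)(r+\sigma')\sqrt N\le r\sqrt N$, which completes the induction.

\emph{Part (a).} Let $c_1=d^2/(32b)$ and $R_*=\beta^{-1}\log(4K)$. Let $j_0$ be a large integer depending only on the likelihoods and $\gamma$, and assume $N>j_0$.

For a starting instant $t$, set $\zeta_0=0$ and $\zeta_j=A\zeta_{j-1}+d\one-2bI_{t+j}$. Then $y_{t+j}\ge\zeta_j$ by \eqref{eq:y}, and $\|\zeta_j-\bar\zeta_j\one\|\le2b\sqrt N/\gamma$ by expansion. An agent that errs has $\zeta_{k,j}\le R_{k,t+j}$. Summing over such agents gives
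\begin{equation}\label{eq:frac}
\bar I_{t+j}\,\bar\zeta_j\le\bar R_{t+j}+2b/\gamma.
\end{equation}
It follows that, for $j>j_0$,
\begin{equation}\label{eq:prop}
\bar\zeta_{j-1}\ge d(j-1)/2\ \text{ and }\ \bar R_{t+j}\le c_1j\quad\Longrightarrow\quad\bar\zeta_j\ge dj/2.
\end{equation}
Indeed, for large $j_0$ we have $\bar\zeta_j\ge dj/4$ and $2b/\gamma\le c_1j$. Then \eqref{eq:frac} gives $\bar I_{t+j}\le d/(4b)$, so $\bar\zeta_j\ge\bar\zeta_{j-1}+d/2$.

Let $W=\lceil(e\pi^{-j_0})^N\rceil$, and divide $[0,W]$ into $\lfloor W/N\rfloor$ trials of length $N$. A trial starting at $t$ is eligible if $\bar R_t\le R_*$. By Lemma~\ref{lem:mom}, this fails with probability at most $2^{-N}$.

Let $\mathcal C$ be the event that all observations at the instants $t+1,\dots,t+j_0$ lie in $\Xi$. It has probability $\pi^{j_0N}$. At each of these instants, on $\mathcal C$, \eqref{eq:m} shows that $\sum_\tau\bar m(\tau)$ decreases by at least $\nu\bar I$. This sum is nonnegative and starts at a value at most $\bar R_t$. So an eligible trial satisfies $\bar\zeta_{j_0}\ge dj_0-2bR_*/\nu\ge dj_0/2$ on $\mathcal C$. For such a trial, \eqref{eq:mom} applied to the set of all agents gives
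\[
\sum_{j>j_0}\Pp(\bar R_{t+j}>c_1j\,|\,\F_t,\mathcal C)\le\sum_{j>j_0}\big(8K^2e^{-\beta c_1j}\big)^N\le\frac12.
\]
By \eqref{eq:prop}, an eligible trial therefore achieves $\bar\zeta_N\ge dN/2$ with conditional probability at least $\pi^{j_0N}/2$. With probability tending to one, at least half of the trials are eligible, and by the choice of $W$ one of them achieves this.

Lemma~\ref{lem:mom} and union bounds also show that, with probability tending to one,
\[
\bar R_s\le c_1\max\{N,s-W\}\ \text{ for all }s,\qquad\max_kR_{k,s}\le ds/8\ \text{ for all }s\ge2W.
\]
The first bound lets us apply \eqref{eq:prop} to the successful trial for every $j>N$. For $s\ge2W$ and large $N$, we obtain $y_{k,s}\ge ds/4-2b\sqrt N/\gamma>R_{k,s}$ for all $k$. By \eqref{eq:y}, $T\le2W$.
\end{proof}

The proof of part (b) identifies the obstruction. Averaging spreads the support for the truth so thinly that, at many agents, it cannot outweigh one contrary observation. Those agents announce something else, and the support they had received is erased.

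\section{Illustrative Examples}
\subsection{Gaussian likelihoods}
Take three unit-variance Gaussian likelihoods with means $-\varepsilon$, $0$ and $\varepsilon$, the middle one being true. Convexity of the KL divergence gives
\[
\KL[L(\theta_0)\|P(\tau^c)]\le\varepsilon^2/4<\varepsilon^2/2=\KL[L(\theta_0)\|L(\tau)],
\]
and observations near zero satisfy Assumption~\ref{as:3}. So Theorem~\ref{th:fast} applies for every $\varepsilon>0$.

On the other hand, $g_{\theta_0}(\xi)=\varepsilon^2/2-\log\cosh(\varepsilon\xi)\le\varepsilon^2/2$. Suppose that $\varepsilon\le\gamma/15$, and take $\Delta=0.4\varepsilon$ and $p=1/2$. Then $\alpha=\Pp(|\xi|\le0.4+\varepsilon/2)<0.35$. The right side of \eqref{eq:cond} exceeds $0.038\gamma\varepsilon$, while $\sigma\le\gamma\varepsilon/30$. On every $\gamma$-expander, the truth therefore fails to win a majority for exponentially many iterations.

For a direct comparison, give each agent self-weight $1/2$ and four neighbors of weight $1/8$, and let $\varepsilon\le0.004$. On a two-dimensional torus, $\E T=O(\log N)$. A random $4$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt3+o(1)$ in modulus, with probability tending to one \cite{friedman}. It then gives a $0.06$-expander, on which $T=e^{\Theta(N)}$. The two networks have the same degrees, weights and Perron vector.

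No such gap exists under full sharing. There, $\log(\psi_{k,i}(\tau)/\psi_{k,i}(\theta_0))$ is a sum of $i$ independent weighted averages of log-likelihood ratios. Convexity gives $\E(\psi_{k,i}(\tau)/\psi_{k,i}(\theta_0))^{1/2}\le e^{-i\varepsilon^2/8}$, so $\E T=O(\log N)$ on every network.

\subsection{Noisy labels}
We return to the example of the introduction. Let $\xi\in\Theta$ equal the state of nature with probability $p\in(1/H,1/2)$, and be uniform over the other labels otherwise. Assumption~\ref{as:2} again follows from convexity, and the observation $\xi=\theta_0$ satisfies Assumption~\ref{as:3}.

Let $a_{\ell k}=1/N$, so that $x_{k,i}$ is the same for all $k$. Put $w=\log\frac{p(H-1)}{1-p}$ and fix $p'\in(p,1/2)$. By Hoeffding's inequality, with probability tending to one, no label is observed by more than $p'N$ agents at any instant up to $e^{cN}$, for some $c>0$.

Suppose that all entries of $x_{k,i-1}$ are at most $wp'/(1-p')$, which is less than $w$. Then every agent announces its own observation, and \eqref{eq:m} gives
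\[
x_{k,i}(\theta)\le p'\Big(\frac{wp'}{1-p'}+w\Big)=\frac{wp'}{1-p'}.
\]
By induction, the agents repeat their latest observations up to instant $e^{cN}$. Together with Theorem~\ref{th:slow}(a), this gives $T=e^{\Theta(N)}$. Exponential delay therefore does not require weak signals.

\subsection{Concluding remarks}
Under max-belief sharing, the same likelihoods can give a logarithmic or an exponential learning time, depending only on the topology. Our results concern the dependence on $N$. The constants obtained in Theorem~\ref{th:fast} are far too large to serve as practical estimates. Some rapid dependence on $B$ is unavoidable, since a complete network of $B$ agents has $(B,1)$-polynomial growth.

We have not determined the learning time for networks between our two classes, such as finite regular trees. Directed networks, agent-dependent likelihoods and the self-aware version of the rule also remain open.

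\begin{thebibliography}{99}
\small
\bibitem{jadbabaie} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol. 76, 2012.
\bibitem{lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{shahrampour} S. Shahrampour, A. Rakhlin, and A. Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{bms} V. Bordignon, V. Matta, and A. H. Sayed, ``Social learning with partial information sharing,'' in \emph{Proc. IEEE ICASSP}, 2020; arXiv:1910.13889.
\bibitem{bms2} V. Bordignon, V. Matta, and A. H. Sayed, ``Partial information sharing over social learning networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023; arXiv:2006.13659.
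\bibitem{cirillo} M. Cirillo, V. Bordignon, V. Matta, and A. H. Sayed, ``Memory-aware social learning under partial information sharing,'' arXiv:2301.10688.
\bibitem{kayaalp} M. Kayaalp, V. Bordignon, and A. H. Sayed, ``Social opinion formation and decision making under communication trends,'' \emph{IEEE Trans. Signal Process.}, vol. 72, 2024.
\bibitem{rao} P. R. Rao and P. Vyavahare, ``Distributed learning with partial information sharing,'' arXiv:2411.11411.
\bibitem{toghani} M. T. Toghani and C. A. Uribe, ``Communication-efficient distributed cooperative learning with compressed beliefs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 9, 2022.
\bibitem{jafari} M. JafariNodeh, A. Ajorlou, and A. Jadbabaie, ``Belief samples are all you need for social learning,'' arXiv:2403.17174.
\bibitem{ellison} G. Ellison, ``Learning, local interaction, and coordination,'' \emph{Econometrica}, vol. 61, 1993.
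\bibitem{young} H. P. Young, ``The dynamics of social innovation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 108, 2011.
\bibitem{montanari} A. Montanari and A. Saberi, ``Convergence to equilibrium in local interaction games,'' in \emph{Proc. IEEE FOCS}, 2009; arXiv:0812.0198.
\bibitem{gonzalez} J. C. Gonz\'alez-Avella, V. M. Egu\'iluz, M. Marsili, F. Vega-Redondo, and M. San Miguel, ``Threshold learning dynamics in social networks,'' arXiv:1008.3083.
\bibitem{bcls} D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, ``Sobolev inequalities in disguise,'' \emph{Indiana Univ. Math. J.}, vol. 44, 1995.
\bibitem{alt} H. W. Alt and D. Phillips, ``A free boundary problem for semilinear elliptic equations,'' \emph{J. Reine Angew. Math.}, vol. 368, 1986.
\bibitem{bdky} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, vol. 43, 2015.
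\bibitem{gmt} S. Goel, R. Montenegro, and P. Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, vol. 11, 2006.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
\end{thebibliography}
\end{document}
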